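# Adversarially Robust Learning-to-Defer from Partial Expert Panels: Limits and Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage Learning-to-Defer (L2D) trains a rejector to send each query to a main model or to one of $J$ experts. On clean inputs, one expert annotation per training example is enough to learn this allocation. We ask how many are needed when an attacker can steer each query to the worst agent within reach.

With at most $k<J$ annotations per example, an excess risk remains even with unlimited data. We determine it up to universal constants: it is essentially the probability that a $J$-step simple random walk ends above $k$. The proof also determines the error of the best degree-$k$ approximation to OR up to a constant factor, at every degree. For finite samples, we give an explicit minimax rate, valid for all parameters up to a factor logarithmic in the rate. In particular, the excess risk can vanish with $n$ examples and a fixed finite class size exactly when $k\gg\sqrt J$ and $k\gg J/\log n$. The lower bounds allow adaptive annotation, and uniformly random panels attain the upper bounds.

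## 1. Introduction

Learning-to-Defer shares a prediction task between a model and external experts (Madras et al., 2018). In the two-stage setting the agents are fixed, and only the rejector that allocates queries is learned (Mao et al., 2023). Montreuil et al. (2025a) showed that an attacker who knows the agents' costs on a query can perturb it and cause a costly allocation. Their defense, SARD, consults every expert on every training example.

Such complete records are often unavailable. A hospital may employ a hundred specialists and have each scan read by three. This is no fundamental obstacle to clean deferral, which depends only on each expert's mean cost. The attacker, however, succeeds whenever *some* reachable expert is wrong, so the damage depends on how the experts' errors overlap. This raises the question we study:

> How many experts must annotate the same example for a robust allocation to be learnable?

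Our contributions are:

1. We reduce this question, in both directions, to estimating the probability that no expert errs. The lower bound holds on the real line, against adaptive and improper learners. It also shows that no objective affine in the costs, including that of SARD, is consistent for the cost the attacker inflicts.
2. We determine the excess risk that survives unlimited data, up to universal constants (Theorem 5.3). This requires a constant-factor solution of additive approximate inclusion–exclusion.
3. We determine the finite-sample minimax excess risk for all panel sizes, pool sizes and sample sizes, up to a factor logarithmic in that risk (Theorem 5.4).

## 2. Related Works

**Learning-to-Defer.** Montreuil et al. (2025a) introduced adversarial robustness for two-stage L2D, and Montreuil et al. (2025b) treated the one-stage case. Both analyze upper bounds on the attacked cost that are linear in the agents' costs. Limited access to experts has been studied without an attack on the rejector (Hemmer et al., 2023; DeSalvo et al., 2025; Duy et al., 2026). We know of no work on how the two issues interact.

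**Approximate inclusion–exclusion.** Linial and Nisan (1990) found that $k$-wise intersections of $J$ events start to determine the probability of their union at $k\approx\sqrt J$. The additive error is governed by the best degree-$k$ approximation to OR, and is $\exp(-\Theta(k^2/J))$ for $k\ge\sqrt J$ (Kahn et al., 1996; Buhrman et al., 1999). Bogdanov et al. (2019) bounded it below by a binomial tail. The upper bounds we know match theirs only at the level of the exponent. We prove one that matches up to a constant factor, after a parity adjustment.

The scale $e^{J/k}$, which appears below as a sample size, is familiar from weight–degree tradeoffs (Servedio et al., 2012; Bogdanov and Williamson, 2017). Williamson (2026) uses Hahn polynomials under hypergeometric sampling to study indistinguishability of symmetric distributions. Our finite-sample analysis uses the same polynomials.

**Population recovery.** Polyanskiy et al. (2017) and Polyanskiy and Wu (2019) estimate the probability of the zero string when coordinates are erased independently. We borrow their bias–variance linear program and their use of two-point Hellinger bounds. Independent erasures leave the distribution identifiable, whereas a cap on the panel size does not. Theorem 5.4 recovers their exponent in one regime and describes the whole transition from it to the inclusion–exclusion floor.

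## 3. Preliminaries

**Two-stage Learning-to-Defer.** The agents are $\mathcal A=\{0\}\cup[J]$, where $0$ is the main model. An example is a pair $(x,c)\sim\mathcal D$, with input $x\in\mathbb R^d$ and costs $c\in[0,1]^{\mathcal A}$. In classification, $c_j$ indicates that agent $j$ is wrong. A rejector is a Borel map $r:\mathbb R^d\to\mathcal A$.

**Attacks on the rejector.** Fix $d\ge1$, $p\in[1,\infty]$ and $\gamma>0$, and let $B_p(x,\gamma)$ be the closed $\ell_p$ ball. As in Montreuil et al. (2025a), the attacker knows $c$, and the perturbation affects only the allocation. The reachable agents are $S_r(x)=r(B_p(x,\gamma))$.

**Definition 3.1 (Attacked Deferral Loss).**
$$\ell_{\rm att}(r,x,c)=\max_{j\in S_r(x)}c_j,\qquad \mathcal E(r)=\mathbb E_{\mathcal D}\,\ell_{\rm att}(r,x,c).$$

This is the usual deferral loss at the worst perturbation. Montreuil et al. (2025a) start from it and pass to the upper bound
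$$\widetilde\ell_{\rm def}=\sum_{j\in\mathcal A}\tau_j\,1\{S_r(x)\ne\{j\}\}+(1-J)\sum_{j\in\mathcal A}c_j,\qquad \tau_j=\sum_{i\ne j}c_i .$$
Both $\widetilde\ell_{\rm def}$ and the SARD objective are affine in $c$. Any such loss has an unbiased estimate from one uniformly chosen expert: multiply the observed expert cost by $J$ and set the other expert costs to zero.

**Sampling a panel.** Suppose $w$ of the $J$ experts are marked, and let $H$ count the marked members of a uniformly random $k$-subset. Let $P$ be this hypergeometric kernel. Thus $(Pg)(w)=\mathbb E[g(H)]$, and $\mu P$ is the law of $H$ when $w\sim\mu$.

We write $\delta_0(w)=1\{w=0\}$ and $\mathrm{Hel}^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

## 4. Robust Deferral from Partial Panels

**Motivation.** Consider two pools in which every expert has error rate $1/J$. In the first, exactly one expert errs on each query. In the second, all experts err together. A rejector that leaves every expert within reach has attacked risk $1$ in the first pool and $1/J$ in the second, yet single annotations cannot distinguish the pools. Larger panels reveal more of the overlap, and we want to know how much more.

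**Definition 4.1 ($k$-Panel Learner).** Let $1\le k\le J$. A $k$-panel learner sees the inputs and main-model costs of $n$ independent examples. It may query expert costs adaptively and in any order, at most $k$ per example. It may be randomized and may return any rejector $\hat r$.

**Definition 4.2 (Minimax Excess Risk).** For integers $n\ge D\ge1$, put $m=n/D$ and
$$\mathfrak M=\sup_{1\le|\mathcal R|\le2^D}\ \inf_{\hat r}\ \sup_{\mathcal D}\ \mathbb E\Big[\mathcal E(\hat r)-\min_{r\in\mathcal R}\mathcal E(r)\Big],$$
where $\mathcal R$ is a class of rejectors and the infimum is over $k$-panel learners.

Difficulty in estimating a risk need not make it difficult to choose a rejector. A learner could, for instance, avoid rejectors that expose many experts at once. The next lemma shows that such avoidance has a cost of the same order.

**Lemma 4.3 (Hidden Overlap Forces Misallocation).** *Let $\mu_+,\mu_-$ be laws on $\{0,\dots,J\}$ with $\delta=\mu_+(0)-\mu_-(0)>0$ and $\mathrm{Hel}^2(\mu_+P,\mu_-P)\le1/(2m)$. Then $\mathfrak M\ge\delta/24$.*

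The proof is in Appendix B.1. It uses binary classification with 0–1 costs and inputs on a line. The class $\mathcal R$ contains a Bayes-optimal rejector for each distribution used.

**Corollary 4.4 (Cost-Affine Objectives).** *For $J\ge2$, there are two distributions with the same law of $x$ and the same $\mathbb E[c\mid x]$ such that every rejector has attacked risk at least $(J-1)/(12J)$ above the Bayes risk on one of them.*

See Appendix B.2. A cost-affine objective has the same population minimizers under both distributions, so it is inconsistent for $\ell_{\rm att}$ even when every expert is consulted. This does not contradict statements about $\widetilde\ell_{\rm def}$. It shows that passing to that loss discards information needed to minimize the attacker's damage.

## 5. Minimax Learning from Partial Panels

### 5.1. The Panel Deferral Loss

The largest observed cost among reachable agents underestimates $\ell_{\rm att}$. We correct this bias with signed weights.

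**Definition 5.1 (Panel Deferral Loss).** For $g:\{0,\dots,k\}\to\mathbb R$ and a panel $K\subseteq[J]$ of size $k$, set
$$\hat\ell_g(r,x,c,K)=1-\int_0^1 1\{0\notin S_r(x)\text{ or }c_0\le u\}\;g\big(|\{j\in K\cap S_r(x):c_j>u\}|\big)\,du .$$

The *panel algorithm* draws an independent uniform panel for each example and minimizes the empirical mean of $\hat\ell_g$ over $\mathcal R$.

**Lemma 5.2 (Guarantee for the Panel Algorithm).** *For every rejector $r$, we have $|\mathbb E\hat\ell_g-\mathcal E(r)|\le\|Pg-\delta_0\|_\infty$. If $|\mathcal R|\le2^D$, the expected excess risk of the panel algorithm is at most*
$$2\|Pg-\delta_0\|_\infty+4\|g\|_\infty/\sqrt m. \tag{1}$$

The proof is in Appendix B.3. We run the algorithm with the $g$ that minimizes (1).

### 5.2. Theoretical Guarantees

**Unlimited data.** Let $E_{J,k}$ be the least uniform error with which a real polynomial of degree at most $k$ approximates OR on $\{0,1\}^J$. Let $Z_J$ be a sum of $J$ independent uniform signs, and put
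$$\sigma_{J,k}=\sqrt{\mathbb P(Z_J\ge k)\,\mathbb P(Z_J>k)} .$$

**Theorem 5.3 (The Annotation Floor).** *For all $1\le k<J$ and every $D$,*
$$\tfrac1{12}E_{J,k}\le\lim_{n\to\infty}\mathfrak M\le2E_{J,k},\qquad\text{and}\qquad \sigma_{J,k}\le E_{J,k}\lesssim\sigma_{J,k}.$$
*Hence $\lim_{n\to\infty}\mathfrak M\asymp\sigma_{J,k}$.*

The proof is in Appendix B.4. Exact consistency therefore requires the full panel: with $k=J-1$ the floor is still of order $2^{-J}$. For $k=O(\sqrt J)$ it is a constant.

The floor also describes learning over all rejectors. The lower bound is relative to the Bayes risk, and by Lemma 5.2 any unrestricted population minimizer of a suitable panel loss is within $2E_{J,k}$ of that risk.

**Finite samples.** Let $\rho_N(t)=\binom{2N}{N+t}\big/\binom{2N}{N}$, which is zero for $t>N$. Define
$$\Xi=\max_{t\in\{0,\dots,J\}}\frac{\rho_J(t)}{\sqrt{\rho_J(t)+m\,\rho_k(t)}},\qquad L=\ln\frac{e}{\Xi^2}.$$

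**Theorem 5.4 (Minimax Rate).** *For all $1\le k\le J$ and $n\ge D\ge1$,*
$$\frac{\Xi}{\sqrt L}\ \lesssim\ \mathfrak M\ \le\ 5\,\Xi\sqrt L .$$
*The panel algorithm attains the upper bound.*

The proof is in Appendix B.5. The two bounds differ by a factor $O(L)$, with no further dependence on $J$, $k$ or $n$. They are therefore informative at constant accuracy as well as at exponentially small error.

**Corollary 5.5 (Three Regimes).**

1. *For all $k<J$,*
$$\ln(e/\mathfrak M)\asymp1+\frac kJ\min\{k,\ln m\}.$$
2. *If $k/J\to\kappa\in(0,1)$, $m\to\infty$ and $\ln m=o(J)$, then*
$$\mathfrak M=m^{-\frac12\min\{1,\ \kappa/(1-\kappa)\}+o(1)}.$$
3. *Let $\mathsf h(x)=(1+x)\ln(1+x)+(1-x)\ln(1-x)$. If $J\to\infty$, $k/J\to\kappa\in(0,1)$ and $(\ln m)/J\to\zeta<\infty$, then*
$$-\frac2J\ln\mathfrak M\to\min\Big\{\mathsf h(\kappa),\ \min_{0\le x\le\kappa}\max\big\{\mathsf h(x),\ \zeta+2\mathsf h(x)-\kappa\,\mathsf h(x/\kappa)\big\}\Big\}.$$

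See Appendix B.6. By part 1, a sufficiently small constant excess risk requires both $k\gtrsim\sqrt J$ and $n\ge D\,e^{\Omega(J/k)}$. Full panels reach the same accuracy with $O(DJ)$ annotations in total, by (1) with $g=\delta_0$. Spreading an annotation budget thinly can thus be exponentially wasteful. By part 2, half of the pool is the threshold for the exponent $1/2$.

### 5.3. Computational Complexity

Minimizing (1) is a linear program with $k+3$ variables and $O(J)$ constraints, solved once before seeing data. Evaluating $\hat\ell_g$ requires sorting the observed costs and deciding which of $k+1$ agents are reachable. Each decision is an exact targeted attack. Our guarantees are statistical, and we do not claim that these attacks or the minimization over $\mathcal R$ are efficient.

## 6. Conclusion

An attack on the rejector makes the overlap between expert errors part of the learning problem. We determined the resulting cost of partial annotation up to constants with unlimited data, and up to a logarithmic factor at every sample size. Removing that factor, and finding a tractable surrogate for the panel loss, remain open here.

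## Appendix A. Notation and Preliminaries for the Appendices

Norms and inner products on $\{0,\dots,N\}$ use counting measure. Write $w^{\underline l}=w(w-1)\cdots(w-l+1)$.

**Binomial ratios.** For $0\le t\le N$, we have $\rho_N(t)=\prod_{l=0}^{t-1}\frac{N-l}{N+l+1}$. Therefore
$$\Phi_N(t):=-\ln\rho_N(t)=2\sum_{l=0}^{t-1}\operatorname{artanh}\frac{2l+1}{2N+1},\qquad \frac{t^2}{2N}\le\Phi_N(t)\le\frac{6t^2}{N}. \tag{2}$$
The lower bound uses $\operatorname{artanh}x\ge x$. The upper bound uses $\operatorname{artanh}x\le2x$ on $[0,1/2]$ when $t\le N/2$, and $\rho_N(t)\ge4^{-N}$ otherwise. Set
$$\pi_N(i)=\rho_N(i)-\rho_N(i+1)=\frac{2i+1}{N+i+1}\,\rho_N(i). \tag{3}$$

**Hahn polynomials.** For $0\le i\le N$, let
$$Q_i^N(w)=\sum_{l=0}^i(-1)^l\binom il\binom{i+l}l\frac{w^{\underline l}}{N^{\underline l}} .$$
We use two classical identities on $\{0,\dots,N\}$ (Koekoek et al., 2010, §9.5, with $\alpha=\beta=0$):
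$$\langle Q_i^N,Q_j^N\rangle=\frac{1\{i=j\}}{\pi_N(i)},\qquad -wQ_i^N=A_i(Q_{i+1}^N-Q_i^N)+B_i(Q_{i-1}^N-Q_i^N), \tag{4}$$
where
$$A_i=\frac{(i+1)(N-i)}{2(2i+1)},\qquad B_i=\frac{i(N+i+1)}{2(2i+1)}.$$
The terms with $A_N=0$ or $B_0=0$ are omitted.

We have $Q_i^N(0)=1$, and the hypergeometric law satisfies $\mathbb E[H^{\underline l}]/k^{\underline l}=w^{\underline l}/J^{\underline l}$. Hence
$$\delta_0=\sum_{i=0}^J\pi_J(i)Q_i^J,\qquad PQ_i^k=Q_i^J\quad(i\le k). \tag{5}$$
In particular, the range of $P$ consists of the polynomials of degree at most $k$. Averaging an approximation of OR over permutations of its variables gives
$$E_{J,k}=\min_g\|Pg-\delta_0\|_\infty. \tag{6}$$

## Appendix B. Proofs

### B.1. Proof of Lemma 4.3

Rescale so that $\gamma=1$, and place all inputs on the first coordinate axis.

**One block.** Let $z_j=j/(J+1)$ for $j\in[J]$, and let $\theta=1-\frac12(\mu_+(0)+\mu_-(0))$. Given a sign $\epsilon$, draw $\xi\sim\mathrm{Bernoulli}(\theta)$ and generate an example as follows.

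| Type | Probability | Input | Costs |
|---|---|---|---|
| Hub | $1/3$ | $0$ | $1$ on a uniform subset of $[J]$ of size $W\sim\mu_\epsilon$, and $0$ for all other agents |
| Left anchor $j\in[J]$ | $1/(3J)$ | $z_j-1$ | $c_i=\xi\,1\{i>j\}$ for $i\in\mathcal A$ |
| Right anchor $j\in[J]$ | $1/(3J)$ | $z_j+1$ | $c_i=\xi\,1\{i<j\}$ for $i\in\mathcal A$ |

These are 0–1 classification costs: take the label $y=c_0$, let the main model predict $0$, and let expert $j$ predict $y\oplus c_j$. Note that $\mathbb P(W\ge1)=\theta-\epsilon\delta/2$.

For any rejector $r$, let $G=\{j:r(z_j)=j\}$ and $\alpha=|G|/J$. Every expert in $G$ is reachable from the hub. Given $W\ge1$, a uniformly chosen wrong expert is uniform on $[J]$. So the expected loss at the hub is at least $\alpha\,\mathbb P(W\ge1)$.

Both anchors $j$ reach $z_j$. If $j\notin G$, at least one of them therefore has expected loss $\theta$. The risk in the block is thus at least
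$$\tfrac13\big[\alpha(\theta-\epsilon\delta/2)+(1-\alpha)\theta\big]=\frac\theta3-\frac{\epsilon\alpha\delta}6. \tag{7}$$

Two rejectors attain (7). The constant rejector $0$ has $\alpha=0$ and pays only at right anchors. The *staircase* rejector selects the $j$ for which $z_j$ is nearest to the first coordinate, and has $\alpha=1$. It pays only at the hub, since left anchor $j$ reaches only indices at most $j$, and right anchor $j$ only indices at least $j$.

One of these two rejectors is therefore Bayes-optimal, and the excess risk of $r$ is at least
$$\frac\delta6(1-\alpha)\quad\text{if }\epsilon=+,\qquad\qquad \frac\delta6\,\alpha\quad\text{if }\epsilon=-. \tag{8}$$

**Many blocks.** Take $D$ equally likely blocks, translated by $10,20,\dots,10D$, with independent uniform signs $\epsilon_1,\dots,\epsilon_D$. Balls from different blocks are disjoint. Let $\mathcal R$ contain the $2^D$ rejectors that use the constant or the staircase in each block.

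**Adaptive queries.** At a hub, the set of wrong experts is uniform given its size. Successive queries to distinct experts, however chosen, thus return draws without replacement from an urn with $W$ ones and $J-W$ zeros. The first $k$ draws can be simulated from $H\sim\mu_\epsilon P$ by ordering $H$ ones and $k-H$ zeros uniformly.

Consequently, the learner's output is a randomized function of $n$ independent records, of the form $(x,H)$ at hubs and $(x,\xi)$ at anchors. The randomization does not depend on the signs.

Changing $\epsilon_b$ changes the law of one record by squared Hellinger distance at most $\frac1{3D}\cdot\frac1{2m}=\frac1{6n}$. By subadditivity, the total variation distance between the two laws of all records is at most $\sqrt{1/6}<1/2$. With the other signs fixed, the learner's value $\alpha_b\in[0,1]$ in block $b$ satisfies
$$\tfrac12\big(\mathbb E_+[1-\alpha_b]+\mathbb E_-[\alpha_b]\big)\ge\tfrac14 .$$
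Averaging (8) over blocks and signs gives $\mathfrak M\ge\delta/24$. ∎

**Remark (Deterministic Experts).** The bound persists when the costs are a function of $x$. Shift each input by an independent uniform amount in $[0,1/(3J+3)]$, moving right anchors to the left and all other inputs to the right. The proof is unchanged.

Now replace the distribution by the empirical law of $N$ independent draws. Their inputs are almost surely distinct. Averaged over these draws, the training sample is within total variation $n^2/N$ of the original one. Bound (7) uses only the values of $r$ at the points $z_j$, so it involves finitely many averages, as do the risks of the members of $\mathcal R$. Letting $N\to\infty$ gives the same lower bound.

### B.2. Proof of Corollary 4.4

Use one block. Let $\mu_-$ be concentrated at $1$, and let $\mu_+$ put mass $1/J$ at $J$ and the rest at $0$. At the hub, every expert has mean cost $1/J$ under both laws, and the anchors have the same law in both cases. Here $\delta=1-1/J$. By (8), the two excess risks of any rejector sum to at least $\delta/6$. ∎

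### B.3. Proof of Lemma 5.2

Let $W_u=|\{j\in[J]\cap S_r(x):c_j>u\}|$. Then
$$\ell_{\rm att}=1-\int_0^1 1\{0\notin S_r(x)\text{ or }c_0\le u\}\,\delta_0(W_u)\,du .$$
Averaging $\hat\ell_g$ over the panel gives the same expression with $Pg$ in place of $\delta_0$. This proves the bias bound.

Also $|\hat\ell_g-1|\le\|g\|_\infty$. By Hoeffding's lemma and the sub-Gaussian maximal inequality, the expected largest deviation over $\mathcal R$ between empirical and population means is at most
$$\|g\|_\infty\sqrt{2\ln(2^{D+1})/n}\le2\|g\|_\infty/\sqrt m .$$
The excess risk of an empirical minimizer is at most twice the sum of the bias and this deviation. ∎

### B.4. Proof of Theorem 5.3

**Comparison with $E_{J,k}$.** The quantity $\mathfrak M$ is nonincreasing in $n$. By (1) and (6), its limit is at most $2E_{J,k}$.

Linear programming duality in (6) gives a signed measure $\Delta$ with $\|\Delta\|_1=1$, $\Delta P=0$ and $\Delta(0)=E_{J,k}$. Its total mass is zero, so $\mu_\pm=|\Delta|\pm\Delta$ are probability laws with $\mu_+P=\mu_-P$. Lemma 4.3 gives $\mathfrak M\ge E_{J,k}/12$ for every $n$.

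**Lower bound on $E_{J,k}$.** This is the argument of Bogdanov et al. (2019), with two factors of possibly different degrees. On $\{\pm1\}^J$, let $\chi_S$ be the parity characters and $F_a=\sum_{|S|\le a}\chi_S$. Take $a=\lfloor(J-k)/2\rfloor$ and $a'=\lfloor(J-k-1)/2\rfloor$, so that $a+a'=J-k-1$.

The function $\phi=\chi_{[J]}F_aF_{a'}$ is orthogonal to all polynomials of degree at most $k$. Cauchy–Schwarz gives $\|\phi\|_1\le2^J\sqrt{F_a(\mathbf 1)F_{a'}(\mathbf 1)}$. Pairing $\phi$ with the error of any approximation to the indicator of $\mathbf 1$ yields
$$E_{J,k}\ge\frac{\phi(\mathbf 1)}{\|\phi\|_1}\ge2^{-J}\sqrt{F_a(\mathbf 1)F_{a'}(\mathbf 1)}=\sigma_{J,k}.$$

**Upper bound on $E_{J,k}$.** We start from the classical Chebyshev expansion of a power (see Sachdeva and Vishnoi, 2014). We then replace each high-degree term by a multiple of the term of degree $k$ or $k-1$, chosen so that their peaks cancel.

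For $0\le j\le J$, define $T_j$ on $\{0,\dots,J\}$ by
$$\cos(j\vartheta)=\sum_{w=0}^JT_j(w)\binom Jwq^w(1-q)^{J-w},\qquad q=\sin^2(\vartheta/2).$$
The left side has degree $j$ in $q$, and $q^l$ has coefficients $w^{\underline l}/J^{\underline l}$ in this basis. Hence $T_j$ is a polynomial of degree at most $j$. Expanding $(1-q)^J=\cos^{2J}(\vartheta/2)$ gives
$$\delta_0=v_0+2\sum_{j=1}^Jv_jT_j,\qquad v_j=4^{-J}\binom{2J}{J+j}. \tag{9}$$
Dividing the definition of $T_j$ by $(1-q)^J$ and substituting $z=\mathrm i\tan(\vartheta/2)$ gives
$$(-1)^w\binom JwT_j(w)=[z^{2w}]\,(1+z)^{J+j}(1-z)^{J-j}. \tag{10}$$

On $[-1,1]$, put
$$f_j(y)=(1+y)^{\frac{J+j}2}(1-y)^{\frac{J-j}2},\qquad I_j=\int_{-1}^1\frac{f_j(y)\,dy}{\sqrt{1-y^2}}=2^J\,\mathrm B\!\left(\tfrac{J+j+1}2,\tfrac{J-j+1}2\right).$$
Write $\tilde f_j=f_j/I_j$ and $\varepsilon_j=(j+\sqrt J)/J$. Let $Y_j$ have density $\tilde f_j(y)/\sqrt{1-y^2}$. The moments of the Beta law give
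$$\mathbb EY_j=\frac j{J+1},\qquad \operatorname{Var}Y_j=\frac{1-(\mathbb EY_j)^2}{J+2},\qquad (\mathbb EY_j^2)^{1/2}\le\varepsilon_j. \tag{11}$$

**Lemma B.1.** *For $2\le a\le J$ and $0<s\le1$, the function $h=\tilde f_a-\tilde f_{a-2}$ satisfies*
$$\int_{-s}^s\frac{|y\,h(y)|}{\sqrt{s^2-y^2}}\,dy\lesssim\varepsilon_a .$$

*Proof.* Put $b=J-a+1$. The density $\varrho$ of $Y_{a-1}$ is proportional to $(1+y)^{(J+a-2)/2}(1-y)^{(J-a)/2}$. Since $I_{a-2}/I_a=b/(J+a-1)$, direct subtraction gives
$$h(y)=\frac{2I_{a-1}}{b\,I_a}\,(Jy-a+1)\,\varrho(y).$$
By Cauchy–Schwarz, $I_{a-1}^2\le I_aI_{a-2}$. Therefore
$$|h(y)|\le\frac2{\sqrt{Jb}}\,|Jy-a+1|\,\varrho(y). \tag{12}$$

The density $\varrho$ is unimodal, with mode $y_*=(a-1)/(J-1)$, so $|y-y_*|\varrho(y)\le1$. The function $\varrho^{1/(J-1)}$ is concave, so it lies above the tent on $[-1,1]$ with the same peak. Integrating the $(J-1)$-th power of this tent gives $\varrho(y_*)\le J/2$. Since $|Jy_*-a+1|\le1$, inequality (12) yields
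$$\|h\|_\infty\le3\sqrt{J/b}.$$

By (11), $\mathbb E(JY_{a-1}-a+1)^2\le1+2(b+1)\le5b$. So (12) and Cauchy–Schwarz also yield
$$\int_{-1}^1|y\,h(y)|\,dy\le2\sqrt5\,\varepsilon_a/\sqrt J .$$

Split the required integral according to whether $\sqrt{s^2-y^2}\le J^{-1/2}$. On that set, the weight $|y|/\sqrt{s^2-y^2}$ has integral at most $2J^{-1/2}$. The total is therefore at most $6/\sqrt b+2\sqrt5\,\varepsilon_a$. Finally, $b^{-1/2}\le2\varepsilon_a$, as one sees by treating $a\le J/2$ and $a>J/2$ separately. ∎

**Lemma B.2.** *For $l\ge1$ and $2l\le j\le J$,*
$$\left\|\frac{T_j}{I_j}-\frac{T_{j-2l}}{I_{j-2l}}\right\|_\infty\lesssim\sqrt J\,(1+l\varepsilon_j).$$

*Proof.* At $w\in\{0,J\}$, we have $|T_a(w)|=1$ for every $a$. Also $I_a\ge I_0\gtrsim J^{-1/2}$, because $f_a(y)+f_a(-y)\ge2f_0(y)$. This settles the endpoints.

For $0<w<J$, let $q=w/J$, $R=\sqrt{q/(1-q)}$ and $s=2\sqrt{q(1-q)}$. On the circle $z=Re^{\mathrm i\varphi}$, put $y=s\cos\varphi$ and $\theta=\arg\frac{1+z}{1-z}$. Away from $z=\pm1$,
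$$|1\pm z|^2=(1+R^2)(1\pm y),\qquad |\sin\theta|=\sqrt{\frac{s^2-y^2}{1-y^2}} .$$
The polynomial in (10) equals $(1+R^2)^Jf_j(y)e^{\mathrm ij\theta}$ times a phase that does not depend on $j$.

The bound $\binom Jwq^w(1-q)^{J-w}\ge(8Jq(1-q))^{-1/2}$ (Cover and Thomas, 2006, Lemma 17.5.1) says that $(1+R^2)^JR^{-2w}\big/\binom Jw\le s\sqrt{2J}$. Cauchy's formula thus bounds the required difference at $w$ by
$$\frac{\sqrt{2J}}\pi\int_{-s}^sX(y)\,\frac{s\,dy}{\sqrt{s^2-y^2}},\qquad X=\big|\tilde f_je^{2\mathrm il\theta}-\tilde f_{j-2l}\big| .$$
We have $\int X\le2$, together with
$$\frac s{\sqrt{s^2-y^2}}\le1+\frac{|y|}{\sqrt{s^2-y^2}},\qquad X\le2l\,|\sin\theta|\,\tilde f_j+|\tilde f_j-\tilde f_{j-2l}| .$$
Hence the integral is at most
$$2+2l\,\mathbb E|Y_j|+\int_{-s}^s\frac{|y|\,|\tilde f_j-\tilde f_{j-2l}|}{\sqrt{s^2-y^2}}\,dy .$$
By (11), and by Lemma B.1 applied to $l$ telescoping differences, this is $\lesssim1+l\varepsilon_j$. ∎

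**Completing the upper bound.** If $k<\sqrt J$, then $\sigma_{J,k}\ge\mathbb P(Z_J\ge\sqrt J)\gtrsim1$ by the central limit theorem, and $E_{J,k}\le1$ suffices. Assume $k\ge\sqrt J$.

For $j>k$, let $l_j=\lceil(j-k)/2\rceil$, and replace $T_j$ in (9) by $(I_j/I_{j-2l_j})\,T_{j-2l_j}$. The resulting polynomial has degree at most $k$. Define
$$\beta_j=\frac{2^{-J}J!}{\Gamma(\frac{J+j}2+1)\,\Gamma(\frac{J-j}2+1)}\quad(0\le j\le J),\qquad \beta_j=0\quad(j>J).$$
The duplication formula $\Gamma(\frac{a+1}2)\Gamma(\frac a2+1)=2^{-a}\sqrt\pi\,a!$ gives $v_jI_j=\pi v_0\beta_j$. Also $v_0\le J^{-1/2}$, and $\varepsilon_j\le2j/J$ for $j>k$. Lemma B.2 therefore gives
$$E_{J,k}\lesssim\sum_{j>k}\beta_j\Big(1+l_j\frac jJ\Big).$$

For $j\le J-2$, we have $\beta_{j+2}/\beta_j=(J-j)/(J+j+2)$. Thus $(j/J)\beta_j\le\beta_j-\beta_{j+2}$ for all $j\le J$. Since $l_{k+1}=l_{k+2}=1$ and $l_{j+2}=l_j+1$,
$$\sum_{j>k}l_j\frac jJ\beta_j\le\sum_{j>k}l_j(\beta_j-\beta_{j+2})=\sum_{j>k}\beta_j .$$
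It remains to show that $\sum_{j>k}\beta_j\le3\sigma_{J,k}$.

If $j\equiv J\pmod2$, then $\beta_j=\mathbb P(Z_J=j)$. These terms sum to $\mathbb P(Z_J>k)\le\sigma_{J,k}$.

For the other $j\le J$, put $x_\pm=(J\pm j)/2\ge1/2$. Log-convexity gives $\Gamma(x+\frac12)^2\le\Gamma(x)\Gamma(x+1)$, and hence
$$\frac{\beta_j^2}{\beta_{j-1}\beta_{j+1}}=\prod_\pm\frac{\Gamma(x_\pm+\frac12)\Gamma(x_\pm+\frac32)}{\Gamma(x_\pm+1)^2}\le\prod_\pm\frac{x_\pm+\frac12}{x_\pm}\le4 .$$
By Cauchy–Schwarz, these terms sum to at most $2\sqrt{\mathbb P(Z_J\ge k)\,\mathbb P(Z_J>k)}=2\sigma_{J,k}$. ∎

### B.5. Proof of Theorem 5.4

**Upper bound.** For $0\le i\le J$, let $\omega_i=\pi_J(i)/(\pi_J(i)+m\pi_k(i))$, which equals $1$ for $i>k$. Take
$$g=\sum_{i=0}^k(1-\omega_i)\,\pi_J(i)\,Q_i^k .$$
By (4) and (5),
$$\|Pg-\delta_0\|_2^2+\frac{\|g\|_2^2}m=\sum_i\pi_J(i)\big[\omega_i^2+\omega_i(1-\omega_i)\big]=\sum_i\pi_J(i)\,\omega_i .$$
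By (3), $\pi_k(i)/\pi_J(i)\ge\rho_k(i)/\rho_J(i)$. Hence $\omega_i\le\min\{1,\Xi^2/\rho_J(i)\}$. Since $\pi_J(i)$ is the length of the interval $[\rho_J(i+1),\rho_J(i)]$,
$$\sum_i\pi_J(i)\,\omega_i\le\int_0^1\min\{1,\Xi^2/u\}\,du=\Xi^2L .$$
Using $\|\cdot\|_\infty\le\|\cdot\|_2$ and Cauchy–Schwarz in (1) gives $\mathfrak M\le\sqrt{20}\,\Xi\sqrt L$.

**Lower bound.** Fix $t\in[J]$, and put $U=1+t^2/J$ and $\lambda_i=i(i+1)$. Fix once and for all a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $N\in\{k,J\}$, define
$$b_i=\psi\Big(\frac{\lambda_i-\lambda_{t-1}}J\Big),\qquad \Delta_N=\sum_{i=0}^Nb_i\,\pi_N(i)\,Q_i^N .$$
Then $\langle\Delta_N,Q_i^N\rangle=b_i$. So $\Delta_N$ has total mass $b_0=0$, and (5) gives $\Delta_JP=\Delta_k$.

*Step 1: the value at zero.* Let $t'$ be the least index with $\lambda_{t'}-\lambda_{t-1}\ge J$. Then $t\le t'\le J$ and $\sum_{l=t}^{t'-1}2l<J$. Each $l$ in this sum is below $J/2$, so
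$$\frac{\rho_J(l)}{\rho_J(l+1)}=1+\frac{2l+1}{J-l}\le e^{6l/J}.$$
Since $b_i=1$ for $i\ge t'$, it follows that
$$\Delta_J(0)=\sum_ib_i\pi_J(i)\ge\rho_J(t')\ge e^{-3}\rho_J(t). \tag{13}$$

*Step 2: localization.* We claim that
$$\sum_{w=0}^N(U+w)^2\Delta_N(w)^2\lesssim U^2\rho_N(t). \tag{14}$$
If $t>N$, then $\Delta_N=0$. Otherwise, (4) and Parseval's identity give $\|\Delta_N\|_2^2\le\rho_N(t)$ and
$$\sum_ww^2\Delta_N(w)^2=\sum_{i=0}^N\pi_N(i)\,d_i^2,\qquad d_i=A_i(b_{i+1}-b_i)+B_i(b_{i-1}-b_i).$$
Here $d_i=0$ unless $t-1\le i\le t'$, and in that range $\lambda_i\le t^2+3J\le3UJ$. Direct computation gives
$$2(i+1)A_i-2iB_i=N-\lambda_i,\qquad 2(i+1)^2A_i+2i^2B_i=N(\lambda_i+1)-\lambda_i .$$
As $\lambda_{i+1}-\lambda_i=2(i+1)$, Taylor's theorem yields
$$|d_i|\le\|\psi'\|_\infty\frac{|N-\lambda_i|}J+\|\psi''\|_\infty\frac{N(\lambda_i+1)}{J^2}\lesssim U .$$
The indices $i\ge t$ therefore contribute $\lesssim U^2\rho_N(t)$.

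For the remaining index, $d_{t-1}=A_{t-1}b_t$. We have $\pi_N(t-1)A_{t-1}=\frac t2\rho_N(t)$, $A_{t-1}\le J/2$ and $b_t=\psi(2t/J)\lesssim t^2/J^2$. Its contribution is thus $\lesssim\rho_N(t)\,t^5/J^3\le U^2\rho_N(t)$. This proves (14).

*Step 3: a reference law.* The function $\phi_N(q)=UN/(U+Nq)^2$ is convex on $[0,1]$ and has integral less than $1$. Choose a probability measure $\Lambda\ge\frac12(\phi_k+\phi_J)\,dq$ on $[0,1]$, and let $\nu_N=\int\mathrm{Bin}(N,q)\,d\Lambda(q)$. Then $\nu_JP=\nu_k$.

Jensen's inequality for the $\mathrm{Beta}(w+1,N-w+1)$ law gives
$$\nu_N(w)\ge\frac1{2(N+1)}\,\phi_N\Big(\frac{w+1}{N+2}\Big)\ge\frac U{16(U+w)^2}.$$
Together with (14), this gives a universal constant $C$ such that
$$\sum_w\frac{\Delta_N(w)^2}{\nu_N(w)}\le CU\rho_N(t),\qquad N\in\{k,J\}. \tag{15}$$
In particular, $\|\Delta_J\|_1^2\le CU\rho_J(t)$ by Cauchy–Schwarz.

*Step 4: two hypotheses.* Set
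$$\eta=\frac1{4\sqrt{CU(\rho_J(t)+m\rho_k(t))}},\qquad \mu_\pm=(1-\eta\|\Delta_J\|_1)\,\nu_J+\eta|\Delta_J|\pm\eta\Delta_J .$$
These are probability laws with $\mu_\pm\ge\nu_J/2$, so $\mu_\pm P\ge\nu_k/2$. By (15),
$$\mathrm{Hel}^2(\mu_+P,\mu_-P)\le\sum_w\frac{(2\eta\Delta_k(w))^2}{2\nu_k(w)}\le\frac1{8m}.$$
Let $\Xi_t$ be the $t$-th term in the definition of $\Xi$. Lemma 4.3 and (13) give
$$\mathfrak M\ge\frac{\eta\,\Delta_J(0)}{12}\gtrsim\frac{\Xi_t}{\sqrt{1+t^2/J}} .$$

If $\Xi=\Xi_t$ for some $t\ge1$, then $\Xi^2\le\rho_J(t)\le e^{-t^2/(2J)}$ by (2), so $1+t^2/J\le2L$. Otherwise $\Xi=(1+m)^{-1/2}$. In that case take $t=1$, for which $\Xi_1\ge\Xi/2$ and $1+t^2/J\le2$. ∎

### B.6. Proof of Corollary 5.5

Put $\Phi_k(t)=\infty$ for $t>k$, and let
$$V=\min_{0\le t\le J}\max\{\Phi_J(t),\ \ln m+2\Phi_J(t)-\Phi_k(t)\}.$$
Then $V\le\ln(1/\Xi^2)\le V+\ln2$. By Theorem 5.4,
$$-2\ln\mathfrak M=V+O(\ln(2+V)). \tag{16}$$

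**Part 1.** We use (2) throughout. For a lower bound on $V$, consider any $t$.

- If $t>k$, then $\Phi_J(t)\ge k^2/(2J)$.
- If $t\le k$ and $\Phi_k(t)\ge\frac12\ln m$, then $t^2\ge k\ln m/12$, so $\Phi_J(t)\ge k\ln m/(24J)$.
- Otherwise, the second term of the maximum is at least $\frac12\ln m$.

Hence $V\gtrsim(k/J)\min\{k,\ln m\}$.

For the upper bound, first let $k\ge J/24$. The choices $t=0$ and $t=k+1$ give $V\le\min\{\ln m,\,24k^2/J\}$.

If $k<J/24$, then $\Phi_k(t)-\Phi_J(t)\ge t^2/(4k)$. At $t=\min\{k+1,\lceil2\sqrt{k\ln m}\rceil\}$, the first term of the maximum therefore dominates. It is at most $6t^2/J\lesssim1+(k/J)\min\{k,\ln m\}$. The claim follows from (16) and $\mathfrak M\le1$.

**Part 2.** The choice $t=0$ gives the value $\ln m$, so only those $t$ with $\Phi_J(t)\le\ln m$ matter. They satisfy $t=o(J)$. By (2), uniformly over these $t$, we have $\Phi_k(t)=(1/\kappa+o(1))\Phi_J(t)$, and consecutive values of $\Phi_J$ differ by $o(1)$. Thus
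$$\frac V{\ln m}\to\min_{0\le u\le1}\max\{u,\ 1+(2-1/\kappa)u\}=\min\Big\{1,\frac\kappa{1-\kappa}\Big\}.$$
Apply (16).

**Part 3.** Stirling's formula gives $\Phi_N(t)=N\,\mathsf h(t/N)+O(\ln(N+1))$, uniformly for $0\le t\le N$. In $V/J$, the indices $t>k$ contribute $\mathsf h(\kappa)+o(1)$. The indices $t\le k$ contribute the stated inner minimum, up to $o(1)$. Apply (16). ∎
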